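\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dfc}{def}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Overhead Threshold for Shrinking\\ Nonparametric Networks with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric neural networks look for a good network size by local search, adding and removing units while the weights are trained. We determine how much temporary overhead such a search needs in the worst case, for ReLU networks with one hidden layer and squared error. A network $A$ with $n_A$ units can always be turned into a network $B$ with $n_B$ units along one straight segment, with no larger error than at the endpoints, using $n_A+n_B$ units and an $\ell_p$ fan-in penalty of $(\Omega(A)^{2p}+\Omega(B)^{2p})^{1/(2p)}$. We show that both amounts are optimal, and that allowing slightly less can cost exponential time. For each fixed $\eps>0$, we construct datasets of $N$ points in constant dimension and a starting network from which a much smaller network can be reached with zero error and relative overhead $\eps$. Yet every run that keeps its error below a small constant, and stays a factor $1-\eps$ below either amount, needs $2^{N^{\kappa}}$ local steps to shed even an $\eps$ fraction of its units, for a constant $\kappa>0$. Deciding whether such a run exists is PSPACE-hard. So is mode connectivity of these networks, even with a gap of $2-\eps$ in width.
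\end{abstract}

\section{Introduction}

Choosing the size of a neural network within a single training run requires moving between networks of different sizes without discarding what has been learned. Formally, let $E$ be an objective defined on networks of all sizes. A training run is then a sequence of networks, each obtained from its predecessor by a small change of the weights or by a change of architecture that preserves the computed function. \citet{npnn} introduced this framework under the name {\it nonparametric neural networks}. They proved that, under their fan-in and fan-out penalties, $E$ has a global minimum of finite size. Their training procedure searches for it while carrying about fifty surplus units per layer.

The existence of a finite destination leaves two questions about the route open. (A) How far above their current values must the size and the penalty be allowed to rise? (B) If a route with little overhead exists, is there also a short one? In this paper, we answer both in the worst case for ReLU networks with one hidden layer. The answer to (A) is that the run needs room for the current network and the target network side by side. The answer to (B) is no. With slightly less room, the shortest route can be exponentially long, even when a route with almost no overhead exists. The bound is unconditional. It applies to every rule for choosing the steps, including rules that know the target.

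Routes between trained networks have been studied under the name {\it mode connectivity}. Doubling the width is known to create a route, and at a fixed width the global minima can be disconnected \citep{kuditipudi}. To our knowledge, neither an exponential lower bound on the length of all routes nor PSPACE-hardness of their existence was known for these networks. We prove both up to the overhead at which the problem becomes trivial, while tolerating a constant training error.

Section \ref{search} defines local search over sizes and states the lower bound. Section \ref{training} gives the matching upper bound and the hardness results. We outline the construction in section \ref{construction}, review earlier work in section \ref{background} and conclude in section \ref{conclusion}. All proofs are in section \ref{appendix}.

\section{Local search over network sizes}\label{search}

We use the model of \citet{npnn} with one hidden layer and a scalar linear output. A network $W$ of size $n_W$ computes
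\[
f(W,x)=\sum_{j=1}^{n_W}a_j\,\sigma(w_j\cdot x),\qquad x\in\R^{d_0},\qquad \sigma(y)=y_+=\max(y,0).
\]
A dataset $D$ is a finite list of labeled points, with repetitions allowed. For $1\le p<\infty$ and $\lambda>0$, the objective is $E=\err+\Omega$, where $\Omega$ is the {\it fan-in penalty}:
\[
\err(W)=\frac1{|D|}\sum_{(x,y)\in D}(f(W,x)-y)^2,\qquad
\Omega(W)=\lambda\Big(\sum_j\|w_j\|_p+\|a\|_p\Big).
\]
Two networks are {\it $f$-equivalent} if they compute the same function on $\R^{d_0}$. An {\it $(\eta,K)$-step} from $W$ to $W'$ is one of the following.
\begin{itemize}
\item A {\it jump}: $W'$ is any network that is $f$-equivalent to $W$.
\item An {\it update}: the sizes agree, and all but at most $K$ of the units satisfy $|a_j\sigma(w_j\cdot x)-a'_j\sigma(w'_j\cdot x)|\le\eta$ whenever $\|x\|_1\le1$. The remaining units may change arbitrarily.
\end{itemize}
An {\it $(\eta,K)$-run} is a finite sequence of such steps. Jumps include adding and removing any number of zero units, as well as splitting, merging and rescaling units. Updates include sufficiently small steps of any optimizer. A {\it path} is a finite concatenation of jumps and of continuous curves at a fixed size. By uniform continuity, a path can be sampled into an $(\eta,0)$-run for every $\eta>0$.

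For a starting network $A$ and a target $B$, put
\[
H(A,B)=\big(\Omega(A)^{2p}+\Omega(B)^{2p}\big)^{1/(2p)}.
\]
Given $\eps,\kappa>0$ and $N=|D|$, we call a $(1/N,\kappa n_A)$-run from $A$ {\it frugal} if each of its networks $W$ has $\err(W)\le\kappa$ and satisfies at least one of
\begin{equation}\label{budget}
n_W\le(1-\eps)(n_A+n_B),\qquad \Omega(W)\le(1-\eps)H(A,B).
\end{equation}
We call it {\it successful} if its last network has $n_W\le(1-\eps)n_A$ or $\Omega(W)\le(1-\eps)\Omega(A)$. Neither notion depends on $\lambda$. Our main result is the following, proved in section \ref{proof}.

\begin{theorem}\label{main}
Fix $1\le p<\infty$, a rational $\beta\in(0,1)$ and $\eps\in(0,1)$. There are constants $d_0$ and $\kappa>0$ such that, for infinitely many $N$, there are a dataset of $N$ points in $[-N^{1/\kappa},N^{1/\kappa}]^{d_0}$ with labels in $\{0,1\}$ and one-hidden-layer ReLU networks $A,B$ of zero error with these properties.
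\begin{enumerate}
\item[(i)] The ratios $n_B/n_A$ and $\Omega(B)/\Omega(A)$ are within a factor $1+\eps$ of $\beta$ and $\beta^{(p+1)/(2p)}$ respectively. Every network of error at most $\kappa$ has size at least $(1-\eps)n_B$ and penalty at least $(1-\eps)\Omega(B)$.
\item[(ii)] Some path from $A$ to $B$ has zero error, size at most $(1+\eps)n_A$ and penalty at most $(1+\eps)\Omega(A)$ throughout.
\item[(iii)] Every successful frugal run has at least $2^{N^\kappa}$ steps.
\end{enumerate}
\end{theorem}

For example, let $\beta=1/10$ and let $\eps$ be small. About nine tenths of the units of $A$ are then unnecessary, and they can be shed with almost no overhead and no loss of fit. Nevertheless, a run of polynomial length cannot shed even an $\eps$ fraction of them unless it gives up the fit or first grows by nearly the entire size of $B$.

\section{Training with limited overhead}\label{training}

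\subsection{The threshold is attained}

Both bounds in \eqref{budget} are sharp, because one can place the two networks side by side and fade from one to the other. This route is standard (see e.g. \citet{kuditipudi}). With a suitable scaling, given in section \ref{propProof}, it also meets the bound on the penalty.

\begin{proposition}\label{upper}
For every dataset and all one-hidden-layer ReLU networks $A,B$, there is a path from $A$ to $B$, consisting of a jump, a straight segment and a jump, on which
\[
\err\le\max(\err(A),\err(B)),\qquad n_W\le n_A+n_B,\qquad \Omega\le H(A,B).
\]
On the instances constructed for theorem \ref{main}, it yields a $(1/N,0)$-run of $O(N^3)$ steps.
\end{proposition}

\subsection{Consequences for the objective}

The size bound in \eqref{budget} does not involve a regularizer, so it also restricts training with weight decay or with no penalty. The penalty bound restricts runs of unlimited width.

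\begin{corollary}\label{objective}
On the instances of theorem \ref{main}, choose $\lambda$ so that $H(A,B)=\kappa$. Then $\inf E\ge(1-\eps)E(B)$, and some path from $A$ to $B$ keeps $E\le(1+\eps)E(A)$. However, every $(1/N,\kappa n_A)$-run from $A$ that keeps
\[
E\le(1-\eps)\big(E(A)^{2p}+E(B)^{2p}\big)^{1/(2p)}
\]
needs at least $2^{N^\kappa}$ steps to reach $E\le(1-\eps)E(A)$, however many units it adds.
\end{corollary}

As $\beta\to1$ and $\eps\to0$, the critical rise of the objective tends to the factor $2^{1/(2p)}$. For $p=2$, the value used by \citet{npnn}, this is a rise of about $19\%$. Since $E(A)$ lies between $\kappa/\sqrt2$ and $\kappa$, the rise does not vanish as $N$ grows.

\subsection{Deciding whether a route exists}

One might hope to recognize the instances on which little overhead suffices. The same construction shows that this is intractable.

\begin{theorem}\label{hard}
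Fix $p,\beta,\eps$ as in theorem \ref{main}, with $p$ rational. There are constants $d_0$ and $\kappa>0$ for which the following problem is PSPACE-hard. Given a rational dataset in $\R^{d_0}\times\{0,1\}$ and rational one-hidden-layer ReLU networks $A,B$ of zero error that satisfy (i), distinguish the case in which (ii) holds from the case in which there is no successful frugal run of any length.
\end{theorem}

This has a consequence for ordinary networks of fixed size.

\begin{corollary}\label{modes}
For every $\eps\in(0,1)$, there are constants $d_0$ and $\kappa>0$ for which the following problem is PSPACE-hard. Given a dataset in $\R^{d_0}\times\{0,1\}$ and two one-hidden-layer ReLU networks of size $n$ and zero error, distinguish these cases:
\begin{itemize}
\item They are joined by a continuous curve of networks of size $n$ and zero error.
\item Even after padding with zero units to size $\lfloor(2-\eps)n\rfloor$, every continuous curve joining them contains a network of error greater than $\kappa$.
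\end{itemize}
\end{corollary}

\section{The construction}\label{construction}

We build a dataset on which a network can only shrink by carrying out a long computation. There are three stages.

First, we encode a space-bounded computation as a Boolean formula. To move between two given satisfying assignments by flipping one variable at a time, one must execute the computation, even if a constant fraction of the clauses may be violated along the way.

Second, we turn the formula into a fractional covering problem. Clauses are grouped into blocks, and each block distributes mass over its satisfying local assignments. After optimal rescaling, the fan-in penalty charges a unit of mass $c$ the concave cost $c^{p/(p+1)}$. A block that costs less than the worst point of the side-by-side route must therefore favor one local assignment. A small constant fraction of such blocks already determines an assignment that satisfies almost all clauses. This is why the bound extends all the way to the threshold.

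Third, we force a network with arbitrary weights to solve the covering problem. Three equally spaced collinear inputs with labels $0,0,1$ demand kinks of total mass one near the middle input. We place these triples on faces of a cone defined by the moment curve, so that each triple involves only the intended units. Replicating the intended units makes all other fan-in directions too inefficient to matter.

\section{Further background}\label{background}

Function-preserving changes of architecture were used for training by \citet{net2net} and \citet{morphism}. As far as they keep the depth fixed, they are jumps in our sense. That rescaling ReLU units turns certain norm penalties into concave penalties on units is known \citep{neyshabur,pieper}.

Many results on the landscape of wide networks are positive. \citet{freeman} bound the barriers of shallow ReLU networks by a quantity that vanishes with the width. \citet{haeffele} show that, for regularizers whose degree of homogeneity matches that of the network, a local minimum containing a zero unit is global. \citet{simsek} connect the permuted copies of a network using one additional unit. \citet{kim} describe how the set of optima under weight decay becomes connected as the width grows. Closest to our setting, \citet{kuditipudi} connect networks that tolerate the loss of half their units, and construct overparametrized networks with disconnected global minima. Corollary \ref{modes} shows that the fraction one half cannot be lowered, and that below it the existence of a connection is hard to decide.

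Training shallow ReLU networks is NP-hard in fixed dimension \citep{froese} and $\exists\R$-complete with two outputs \citep{bertschinger}. Both proofs use data points to force kinks, as we do. They concern the existence of a good network, whereas our instances come with a nearly optimal one. \citet{chatziafratis} prove that the behavior of online gradient descent is PSPACE-hard to predict. That result concerns one algorithm, and ours concerns all runs.

Our first two stages build on combinatorial reconfiguration. \citet{gopalan} showed that solution graphs of formulas can have exponential diameter and PSPACE-complete connectivity. \citet{hiraharaA} and \citet{karthik} made the hardness robust to a constant fraction of violated constraints. Lemma \ref{formula} is a variant of their result, and its rotation of encoded registers is due to \citet{karthik}. For set cover reconfiguration, taking the union gives a factor-two approximation \citep{ito}, and \citet{hiraharaB} proved that improving this factor is PSPACE-hard. Our second stage adapts their idea of decoding from the uniquely labeled part of an amplified instance. What we add is the treatment of fractional masses with concave costs and unequal endpoints, and the error-tolerant simulation by unconstrained ReLU networks in constant dimension. The latter uses the classical neighborliness of the moment curve \citep{gale}.

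\section{Conclusion}\label{conclusion}

For ReLU networks with one hidden layer, we determined the worst-case overhead of local search over sizes, both in units and in the fan-in penalty. Room for the current and the target network always permits a straight route. Slightly less room can force exponentially many steps. The existence theorem of \citet{npnn} therefore cannot be strengthened to a general guarantee that a good size is quickly reachable with little overhead.

Our starting networks are chosen adversarially, and we do not claim that training from a random initialization meets them. The constants $d_0$ and $1/\kappa$ are large. The results do not cover the fan-out penalty, normalization layers or deeper networks. Finding the threshold for two hidden layers is a natural next problem.

\section{Appendix}\label{appendix}

\subsection{Proof of theorems \ref{main} and \ref{hard}}\label{proof}

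Both theorems come from one reduction. Fix a language $\mathcal L$ in PSPACE. From a word of sufficiently large length $\ell$, we construct $D$, $A$ and $B$ of size polynomial in $\ell$ such that:
\begin{itemize}
\item Property (i) holds.
\item Property (ii) holds if the word is in $\mathcal L$.
\item A successful frugal run exists only if the word is in $\mathcal L$, and it then has at least $2^\ell/\mathrm{poly}(\ell)$ steps.
\end{itemize}

\subsubsection{The formula}

We cite two published results.
\begin{itemize}
\item {\it Codes} \citep{justesen}. For an absolute constant $\delta_1>0$ and every message length, a binary linear code of relative distance at least $\delta_1$ can be constructed in polynomial time.
\item {\it Assignment testers} \citep{bghsv,dinurreingold,dinur}. For an absolute constant $\delta_2>0$, a polynomial-time algorithm maps any satisfiable Boolean circuit with inputs $Y$ to a 3-CNF formula $\Psi(Y,\pi)$ with the following properties. If the circuit accepts $Y$, some $\pi$ satisfies $\Psi(Y,\pi)$. For all $Y$ and $\pi$, the fraction of violated clauses is at least $\delta_2$ times the relative Hamming distance from $Y$ to the accepted inputs. (The 3-CNF form follows from the form with constant-size constraints by the usual local replacement.)
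\end{itemize}
A {\it walk} is a sequence of assignments, each differing from the previous one in at most one variable. In a {\it $\delta$-walk}, every assignment violates at most a $\delta$ fraction of the clauses.

\begin{lemma}\label{formula}
There is an absolute constant $\delta\in(0,1)$ with the following property. For every fixed integer $m\ge1$, a word of length $\ell\ge1$ can be mapped in polynomial time to a CNF formula $\Phi$, with at least $\ell$ clauses of exactly 11 literals each, and to satisfying assignments $z_A,z_B$, such that:
\begin{enumerate}
\item[(a)] Each variable occurs in at most a fraction $11/m$ of the clauses.
\item[(b)] If the word is in $\mathcal L$, there is a $0$-walk from $z_A$ to $z_B$.
\item[(c)] A $\delta$-walk from $z_A$ to $z_B$ exists only if the word is in $\mathcal L$, and it has at least $2^\ell$ steps.
\end{enumerate}
Literals and clauses may be repeated.
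\end{lemma}

\begin{proof}
Take a deterministic polynomial-space machine for $\mathcal L$ that has a unique accepting configuration and does not move after halting. Encode configurations as bit strings, and let invalid strings be their own successors. A {\it state} is a configuration together with a clock. The clock has polynomially many bits, at least $\ell+1$, and its maximum exceeds the running time. Join each state whose clock is not maximal to the state with the next configuration and the next clock value. Call two states {\it close} if they are equal or joined.

Let $\omega_A$ be the initial configuration with clock zero, and $\omega_B$ the accepting configuration with maximal clock. Joined states lead forward to the same state with maximal clock. Hence $\omega_A$ and $\omega_B$ are connected exactly when the word is accepted. Because of the clock, their distance is at least $2^{\ell+1}-1$.

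Encode states by a code as above, repeating it if necessary so that its length exceeds $2/\delta_1$. By linear algebra, a polynomial-size circuit recognizes the pairs of codewords that encode close states. Let $\Psi$ be its tester. Introduce registers $Y_1,Y_2,Y_3$ and proof strings $\pi_1,\pi_2,\pi_3$. We consider five formulas. Three are $\Psi_i=\Psi(Y_{i+1},Y_{i+2},\pi_i)$, with indices modulo 3. The formula $\Psi_A$ has one unit clause per register bit and says that all registers encode $\omega_A$. The formula $\Psi_B$ does the same for $\omega_B$. Let $\Phi_0$ consist of all disjunctions of one clause from each of the five. Its violated fraction is the product of their violated fractions.

To obtain $\Phi$, make $m$ copies of each variable. Replace each clause by the $m^{11}$ clauses that select a copy for each literal. This gives (a). In $z_A$ and $z_B$, all copies agree, the proof strings are zero, and all registers encode $\omega_A$ and $\omega_B$ respectively.

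For (b), note that while one of the five formulas holds and all copies of its variables agree, the other variables can be rewritten freely. While $\Psi_A$ holds, write a valid $\pi_1$. To advance all registers to the next state, do the following for $i=1,2,3$: while $\Psi_i$ holds, write the next state into $Y_i$ and a valid proof into $\pi_{i+1}$. After reaching $\omega_B$, erase the proofs while $\Psi_B$ holds.

For (c), replace the copies of each variable by their majority, breaking ties toward zero. A literal that is false under the majority is false for at least half of the copies. A $\delta$-walk for $\Phi$ thus becomes a $2^{11}\delta$-walk for $\Phi_0$. At each of its assignments, one of the five formulas has violated fraction at most $(2^{11}\delta)^{1/5}$. If $\delta$ is a sufficiently small absolute constant, two registers are then within relative distance $\delta_1/4$ of the encodings of two close states. The pairs of registers at consecutive assignments have a register in common. That register changes in at most one bit, so by the distance of the code it names the same state both times. The first assignment names only $\omega_A$ and the last only $\omega_B$. A walk of $T$ steps therefore connects these states by at most $T+1$ edges, which proves (c).
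\end{proof}

We now fix the constants. Choose a positive rational $\alpha\le\eps/20$, an integer $k$ with $(1-\delta)^k\le\alpha/4$, and an integer $m\ge11k/\alpha$. Put
\[
\gamma=\frac{\alpha}{264k},\qquad s=2^{11k+1},\qquad d_0=2s+1,\qquad q=\frac p{p+1}.
\]
Choose a rational $\kappa_1>0$ with
\begin{equation}\label{kappa}
6\sqrt{\kappa_1}+\kappa_1+2\kappa_1/\beta\le\gamma^{s+4}.
\end{equation}
Let $\Phi,z_A,z_B$ be given by lemma \ref{formula}, and let $\nu$ be the number of variables of $\Phi$. Below, $r$ ranges over $\{0,q\}$, and $0^0=0$. The exponent $0$ accounts for size and the exponent $q$ for the penalty. In both cases, $y\mapsto y^r$ is subadditive on $[0,\infty)$.

\subsubsection{The covering problem}

We need the following definitions.
\begin{itemize}
\item A {\it block} is a $k$-tuple of clauses of $\Phi$. Let $V$ be the number of blocks. Each block has $11k$ {\it slots}, one per literal, and each slot holds a variable.
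\item A {\it label} of a block is an assignment to its variables that satisfies its clauses. Labels of different blocks count as distinct. The restriction of $z_B$ is the {\it special} label and has weight $\beta_i=\beta$. All other labels are {\it ordinary} and have weight $\beta_i=1$.
\item A {\it mass vector} $c$ assigns a number $c_i\ge0$ to each label. The $r$-cost of a block is $\sum_i\beta_ic_i^r$, summed over its labels. Its average over blocks is $\cost_r(c)$.
\item For a slot $o$ and a bit $y$, let $S(o,y)$ be the set of labels of its block that give its variable the value $y$. A {\it demand} is a set $S=S(o,0)\cup S(o',1)$, where the slots $o,o'$ hold the same variable. The union is disjoint, and $|S|\le s$. For $o=o'$, it consists of all labels of the block.
\item A random demand is drawn by choosing $o$ uniformly, and then $o'$ uniformly among the slots with the same variable. Note that $o'$ is then uniform as well. Writing $c(S)=\sum_{i\in S}c_i$, the {\it deficit} of $c$ is $\dfc(c)=\Ex(1-c(S))_+$.
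\item We call $c$ {\it exact} if $c(S)=1$ for all demands. For a satisfying assignment $z$, the indicator $c^z$ of its restrictions to the blocks is exact. In particular, demands are nonempty.
\end{itemize}

\begin{lemma}\label{discard}
If $\dfc(c)\le\gamma^4$, there is a set $X$ of at most $33k\gamma V$ blocks such that $c(S)\ge1-\gamma$ for every demand whose two slots lie in blocks outside $X$.
\end{lemma}

\begin{proof}
For each variable and bit $y$, let $t_y$ be the lower $\gamma$-quantile of $c(S(o,y))$ over the slots $o$ holding that variable. Thus at least a $\gamma$ fraction of these values are at most $t_y$, and less than a $\gamma$ fraction are below $t_y$. Call the variable bad if $t_0+t_1<1-\gamma$. Conditioned on a bad variable, the expectation defining the deficit is at least $\gamma^2\cdot\gamma$. So at most a $\gamma$ fraction of all slots hold bad variables.

Call a slot $o$ bad if its variable is bad or if $c(S(o,y))<t_y$ for some $y$. At most a $3\gamma$ fraction of the $11kV$ slots are bad. Let $X$ consist of the blocks that contain them. Every demand between the other blocks has mass at least $t_0+t_1\ge1-\gamma$.
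\end{proof}

Put
\[
\chi=\frac1{1+\beta^{p+1}}>\frac12,\qquad \Gamma_0=1+\beta,\qquad
\Gamma_q=(1+\beta^{p+1})^{1/(p+1)}=\chi^q+\beta(1-\chi)^q .
\]
Both $\Gamma_r$ lie in $[1,2]$. Call the special label of a block {\it dominant} if the other labels of that block have total mass below $\chi$. Call an ordinary label dominant if the other labels have total mass below $1-\chi$. Dominance is preserved when masses decrease.

\begin{lemma}\label{dominant}
Suppose a block has total mass at least 1. If its $r$-cost is below $\Gamma_r$, it has a dominant label. If its $r$-cost is below 1, its special label is dominant.
\end{lemma}

\begin{proof}
For $r=0$, a cost below $1+\beta$ means that exactly one label has positive mass. That label is dominant, and it is special if the cost is below 1.

Let $r=q$, and suppose the special label, of mass $y$, is not dominant. The ordinary labels then have total mass at least $\chi$. If $y\ge1-\chi$, the cost is at least $\chi^q+\beta(1-\chi)^q=\Gamma_q$, and neither hypothesis holds. So assume $y<1-\chi$. The cost is at least $(1-y)^q+\beta y^q$. This expression is concave in $y$ and is at least 1 at both ends of $[0,1-\chi]$. That proves the second statement.

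For the first, suppose that no ordinary label is dominant either. Put $g=1-\chi-y\in(0,\chi)$. We claim that the ordinary labels cost at least $\chi^q+g^q$. If one of them has mass at least $\chi$, the other ordinary labels have total mass at least $g$ because it is not dominant, and the claim follows. Otherwise, all ordinary masses lie in $[0,\chi]$ and sum to at least $\chi+g$. Decrease them until the sum equals $\chi+g$. On the polytope so defined, the concave cost is minimized at a vertex, and every vertex is a permutation of $(\chi,g,0,\dots,0)$. This proves the claim. The total cost is therefore at least
\[
\chi^q+g^q+\beta y^q\ge\chi^q+\beta(g+y)^q=\Gamma_q.\qedhere
\]
\end{proof}

\begin{lemma}\label{walk}
Let $c^0,\dots,c^T$ be mass vectors, where $T\ge1$ and $c^0$ is a multiple of $c^{z_A}$. Assume that
\begin{itemize}
\item $\dfc(\min(c^t,c^{t+1}))\le\gamma^4$ for all $t<T$, the minimum being taken coordinatewise,
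\item for each $t$, there is an $r$ with $\cost_r(c^t)\le\Gamma_r-2\alpha$, and
\item there is an $r$ with $\cost_r(c^T)\le1-2\alpha$.
\end{itemize}
Then there is a $\delta$-walk from $z_A$ to $z_B$ with at most $(T+1)\nu$ steps.
\end{lemma}

\begin{proof}
Let $X_t$ be the set given by lemma \ref{discard} for $\min(c^t,c^{t+1})$, and put $X_{-1}=X_T=\emptyset$. Divide all vectors by $1-\gamma$. The cost bounds still hold with $\alpha$ in place of $2\alpha$. Demands between blocks outside $X_t$ now have mass at least 1 under $\min(c^t,c^{t+1})$. In particular, blocks outside $X_{t-1}\cup X_t$ have total mass at least 1 under $c^t$. This union contains at most a fraction $66k\gamma=\alpha/4$ of the blocks.

For each $t$, we select a set $G_t$ of at least $\alpha V/4$ blocks outside $X_{t-1}\cup X_t$, and in each of them a label that is dominant under $c^t$. For $t=0$, we select the restrictions of $z_A$. For $0<t<T$, Markov's inequality shows that at least a fraction $\alpha/2$ of the blocks have $r$-cost below $\Gamma_r$, and we apply lemma \ref{dominant}. For $t=T$, at least a fraction $\alpha$ have $r$-cost below 1, and lemma \ref{dominant} lets us select the restrictions of $z_B$.

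{\it Claim}: The labels selected at times $t$ and $t+1$ agree with each other on all shared variables.

All of them are dominant under $\min(c^t,c^{t+1})$, and their blocks lie outside $X_t$. Suppose one gives a variable the value 1 in slot $o$, and another gives it the value 0 in slot $o'$. They are not both special. The set $S(o,0)$ omits the first label, and $S(o',1)$ omits the second. So the corresponding demand has mass below $\chi+(1-\chi)=1$, a contradiction.

For $0\le t<T$, let $z^t$ be a full assignment extending the labels selected at times $t$ and $t+1$. Put $z^{-1}=z_A$ and $z^T=z_B$. For $0\le t\le T$, both $z^{t-1}$ and $z^t$ extend the labels selected at time $t$. Flipping the variables in which they differ therefore keeps all clauses occurring in $G_t$ satisfied. If these form a fraction $\psi$ of all clauses, then $\psi^k\ge|G_t|/V\ge\alpha/4\ge(1-\delta)^k$. Hence $\psi\ge1-\delta$, as required.
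\end{proof}

\subsubsection{The dataset}

Let $R$ be the least integer with $R\ge6Vs^2/(\beta^2\kappa_1)$ for which $\beta R$ is an integer. Put $n_*=VR$ and $\Lambda=\lceil2sn_*/\gamma\rceil$. Give each label $i$ its own set of $R_i=\beta_iR$ {\it nodes}. There are at most $sn_*$ nodes, and we take them to be distinct multiples of $1/\Lambda$ in $(0,\gamma/2]$.

Number the coordinates of $\R^{d_0}$ from zero, and identify a vector with the polynomial in $t$ that has these coefficients. The basis vector $e_0$ is the constant polynomial 1. For a node $\tau$, let $\phi(\tau)=(1,\tau,\dots,\tau^{d_0-1})$. Then $\phi(\tau)\cdot x$ is the value of the polynomial $x$ at $\tau$, and $\|\phi(\tau)\|_p\le1+\gamma$. Let $C_s\ge1$ be an integer depending only on $s$, specified in lemma \ref{tied}. Put
\begin{gather*}
\zeta=\tfrac14(2\Lambda)^{-s},\qquad \theta=R^{-2(p+1)},\qquad G=R^{2\lceil p+1\rceil}\lceil8/(\gamma\zeta)\rceil,\\
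M_1=4C_s\Lambda^{2s}/\zeta,\qquad M_2=\Lambda^{2s}(1+M_1d_0G).
\end{gather*}
These quantities and their reciprocals are polynomially bounded in $\ell$.

A {\it transversal} $U$ of a demand consists of one node from each of its labels. Write $Q_U=\prod_{\tau\in U}(t-\tau)$. Draw a random demand $S$, a uniform transversal $U$ of $S$, and a polynomial $h$ of degree below $d_0-|U|$ with independent uniform coefficients in $\{1,\dots,G\}$. Set
\[
u=-M_2Q_U^2+M_1Q_Uh\in\R^{d_0}.
\]
At a node $\tau\notin U$, we have $\Lambda^{-s}\le|Q_U(\tau)|\le1$ and $|h(\tau)|\le d_0G$. Hence
\begin{equation}\label{face}
\phi(\tau)\cdot u=0\quad\text{for }\tau\in U,\qquad \phi(\tau)\cdot u\le-1\quad\text{for all other nodes.}
\end{equation}
This experiment has a polynomial number $Z$ of outcomes. For an outcome of probability $P$, include in $D$ exactly $\lceil ZP\rceil$ copies of the three points
\[
(u-e_0,\,0),\qquad(u,\,0),\qquad(u+e_0,\,1).
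\]
There are at most $2Z$ triples, and $N\ge G\ge R^2\ge n_*\ge\ell$.

Define $\Delta_W(u)=f(W,u+e_0)-2f(W,u)+f(W,u-e_0)$. By Cauchy--Schwarz, $(1-\Delta_W(u))^2$ is at most 6 times the sum of the three squared residuals. Each outcome makes up at least a fraction $P/2$ of the triples, so
\begin{equation}\label{second}
\Ex|1-\Delta_W(u)|\le6\sqrt{\err(W)}.
\end{equation}

For a unit with $w_j\cdot e_0\ne0$, define its signed {\it mass} $\mu_j=a_j|w_j\cdot e_0|$ and its {\it direction} $\xi_j=w_j/(w_j\cdot e_0)$. The identity $\sigma(y+b)-2\sigma(y)+\sigma(y-b)=(|b|-|y|)_+$ shows that the other units do not contribute to $\Delta_W$, and that for all $u\in\R^{d_0}$,
\begin{equation}\label{hats}
\Delta_W(u)=\sum_j\mu_j(1-|\xi_j\cdot u|)_+ .
\end{equation}
To treat size and penalty together, put $J_0(W)=n_W$ and $J_q(W)=(\Omega(W)/(2\lambda))^{2q}$. Then
\begin{equation}\label{holder}
\sum_j|\mu_j|^r\le J_r(W).
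\end{equation}
For $r=0$, this is clear. For $r=q$, H\"older's inequality with $q+q/p=1$ bounds the sum by $(\|a\|_p\sum_j\|w_j\|_p)^q$, and the inequality of arithmetic and geometric means gives \eqref{holder}.

We first pass from mass vectors to networks.

\begin{lemma}\label{honest}
For each exact $c$, there is a network $W(c)$ of zero error and size $n_*\cost_0(c)$ with
\[
n_*\cost_q(c)\le J_q(W(c))\le(1+\alpha)n_*\cost_q(c).
\]
\end{lemma}

\begin{proof}
Let $J=n_*\cost_q(c)=\sum_iR_ic_i^q$, and let $\rho$ be within a factor $1+\gamma$ of $J^{(1/p-1)/2}$. For each node $\tau$ of each label with $c_i>0$, use one unit with $w=\rho c_i^q\phi(\tau)$ and $a=c_i^{1-q}/\rho$. By \eqref{face}, the outputs on a triple are $0$, $0$ and $c(S)=1$. The two layers have norms at most $(1+\gamma)\rho J$ and $J^{1/p}/\rho$. Both are at most $(1+\gamma)^2J^{1/(2q)}$, so $J_q(W(c))\le(1+\gamma)^4J\le(1+\alpha)J$. The lower bound is \eqref{holder}.
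\end{proof}

For the converse, we must control units with arbitrary directions. Call a direction $\xi$ {\it near} a node $\tau$ if $\|\xi-\phi(\tau)\|_\infty\le\zeta$. Note that even the balls of radius $2\zeta$ around the $\phi(\tau)$ are disjoint.

\begin{lemma}\label{tied}
Fix $\xi$ with $\xi\cdot e_0=1$. The probability that $|\xi\cdot u|<1$ while $\xi$ is near no node of $U$ is at most $1/G+s^2/(\beta R)^2$.
\end{lemma}

\begin{proof}
Say that $\xi$ is {\it tied} to $U$ if $|\xi\cdot(t^iQ_U)|<2/M_1$ for all $0\le i<d_0-|U|$. If it is not, changing a certain coefficient of $h$ by one changes $\xi\cdot u$ by at least 2. In that case, $|\xi\cdot u|<1$ has conditional probability at most $1/G$.

If $\xi$ is near a node $\tau\notin U$, then $|\xi\cdot Q_U|\ge\Lambda^{-s}-2^s\zeta\ge2/M_1$, so $\xi$ is not tied to $U$. This proves the lemma when $\xi$ is near some node.

{\it Claim}: If $\xi$ is tied to transversals $U$ and $U'$, possibly equal, with $|U\cap U'|\le1$, then $\xi$ is near a node.

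Let $x$ be a polynomial of degree below $d_0$ that vanishes on $U\cap U'$. Let $g'$ be the Lagrange interpolant of $x/Q_{U'}$ on $U\setminus U'$, or zero if that set is empty. It has degree below $s$. The polynomial $x-Q_{U'}g'$ vanishes on $U$, so
\[
x=Q_Ug+Q_{U'}g',\qquad \deg g<d_0-|U|,\qquad\deg g'<d_0-|U'|.
\]
The interpolated values are at most $\Lambda^s\|x\|_1$ in absolute value. Each Lagrange basis polynomial has coefficient norm at most $(2\Lambda)^s$. Exact division by a factor $t-\tau$ increases the coefficient norm by a factor of at most $d_0$. Thus $\|g\|_1+\|g'\|_1\le C_s\Lambda^{2s}\|x\|_1$ for a constant $C_s$ depending only on $s$. Since $\xi$ is tied to both transversals, we obtain $|\xi\cdot x|\le\zeta\|x\|_1/2$. If $U\cap U'$ were empty, $x=1$ would give $1\le\zeta/2$, which is false. So $U\cap U'=\{\tau\}$, and the polynomials $x=t^i-\tau^i$ show that $\xi$ is near $\tau$. This proves the claim.

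Now let $\xi$ be near no node, and condition on the demand. If $\xi$ is tied to a transversal $U'$, every transversal to which it is tied shares at least two nodes with $U'$. A uniform transversal does so with probability at most $s^2/(\beta R)^2$.
\end{proof}

We now assign a mass vector to every network $W$. For a node $\tau$, let $O_W(\tau)$ be the sum of all positive $\mu_j$ with $\|\xi_j-\phi(\tau)\|_\infty\le2\zeta$. Let $c(W)_i$ be $1+\gamma$ times the $\lceil\gamma R_i\rceil$-th smallest value of $O_W$ on the nodes of label $i$.

\begin{lemma}\label{decode}
Every network satisfies $n_*\cost_r(c(W))\le(1+\alpha)J_r(W)$ for both values of $r$. Further, suppose that $\err(W)\le\kappa_1$, that $J_r(W)\le2n_*$ for some $r$, and that $W'$ follows $W$ by a $(1/N,\kappa_1n_*)$-step. Then
\[
\dfc\big(\min(c(W),c(W'))\big)\le\gamma^4.
\]
\end{lemma}

\begin{proof}
At least $(1-\gamma)R_i$ nodes of label $i$ have $O_W(\tau)\ge c(W)_i/(1+\gamma)$. By \eqref{holder} and subadditivity,
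\[
J_r(W)\ge\sum_\tau O_W(\tau)^r\ge\frac{1-\gamma}{1+\gamma}\,n_*\cost_r(c(W)),
\]
which proves the first statement.

For the second, consider any list $(\mu_j,\xi_j)$ that represents $\Delta_W$ as in \eqref{hats} and has $\sum_j|\mu_j|^r\le2n_*$. Call an entry {\it anchored} at $\tau$ if $\mu_j\ge\theta$ and $\xi_j$ is near $\tau$. Let $I(\tau)$ be the total mass anchored at $\tau$, and let $I(U)=\sum_{\tau\in U}I(\tau)$.

{\it Claim 1}: $\Ex(1-I(U))_+\le6\sqrt{\kappa_1}+\kappa_1$.

Let $F_j$ be the event of lemma \ref{tied} for $\xi_j$. Then
\[
(1-I(U))_+\le|1-\Delta_W(u)|+\sum_{0<\mu_j<\theta}\mu_j+\sum_{\mu_j\ge\theta}\min(1,\mu_j)\mathbf 1_{F_j}.
\]
Indeed, this is trivial if some $F_j$ with $\mu_j\ge1$ occurs. Otherwise, it follows from \eqref{hats} by dropping the negative terms. The first sum is at most $2n_*\theta^{1-q}=2n_*/R^2$. Since $\min(1,\mu_j)\le\mu_j^r$, lemma \ref{tied} bounds the expectation of the second by $2n_*(1/G+s^2/(\beta R)^2)$. Together, these are at most $6Vs^2/(\beta^2R)\le\kappa_1$. The claim follows from \eqref{second}.

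{\it Claim 2}: There is a function $I'\ge0$ on the nodes with $I'\le(1+\gamma)\min(O_W,O_{W'})$ and $\Ex(1-I'(U))_+\le\gamma^{s+4}$.

Suppose first that the step is a jump. Merge entries of equal direction by adding their masses, and delete entries of mass zero. This does not increase $\sum_j|\mu_j|^r$. The functions $(1-|\xi\cdot u|)_+$ for finitely many distinct directions are linearly independent. To see this, note that distinct directions are not parallel, so a point far out on the hyperplane $\xi^\perp$ and off the others isolates the function for $\xi$. As $\Delta_W=\Delta_{W'}$, both networks have the same merged list. Take $I'=I$ for that list. A positive merged mass is at most the sum of the positive masses merged into it, in either network. Thus $I'\le\min(O_W,O_{W'})$, and claim 1 and \eqref{kappa} give the bound on the expectation.

Suppose next that the step is an update, and use the list of the units of $W$. Obtain $I'$ from $I$ by setting it to zero at each node where one of the at most $\kappa_1n_*$ arbitrarily changed units is anchored. A given node lies in $U$ with probability at most $(2/V)\cdot1/(\beta R)$. So the expectation in claim 1 increases by at most $2\kappa_1/\beta$, and \eqref{kappa} applies.

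Clearly $I'\le O_W$. To compare with $O_{W'}$, consider an anchored unit that is not changed arbitrarily. Put $\eta=1/N\le1/G\le\gamma\theta\zeta/8$. Evaluating the unit at the vectors $\pm e_i$ gives $|\mu-\mu'|\le2\eta$ and $\|aw-a'w'\|_\infty\le2\eta$. Since $\mu\ge\theta$, we get $\mu\le(1+\gamma)\mu'$. Since $\xi=aw/(aw\cdot e_0)$ and $\|\xi\|_\infty\le2$, we also get
\[
\|\xi'-\xi\|_\infty\le\frac{6\eta}{\theta-2\eta}\le\zeta.
\]
The unit therefore contributes $\mu'$ to $O_{W'}$ at the same node. This proves claim 2.

Finally, let $c=\min(c(W),c(W'))$. For each label $i$, the network attaining this minimum shows that $I'(\tau)\le c_i$ on at least a $\gamma$ fraction of the nodes of $i$. Conditioned on the demand $S$, the transversal uses only such nodes with probability at least $\gamma^s$, and then $I'(U)\le c(S)$. Hence $\gamma^s\dfc(c)\le\Ex(1-I'(U))_+\le\gamma^{s+4}$.
\end{proof}

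\subsubsection{Completing the reduction}

\begin{proof}[Proof of theorems \ref{main} and \ref{hard}]
Let $\ell$ be so large that $2^\ell>\nu$. Put $A=W(c^{z_A})$ and $B=W(c^{z_B})$, with rational values of $\rho$. Let $0<\kappa\le\kappa_1$. We repeatedly use $1\le2q<2$ to pass between ratios of $J_q$ and ratios of $\Omega$.

The clauses on whose variables $z_A$ and $z_B$ agree form less than a fraction $1-\delta$ of all clauses. Otherwise, flipping the differing variables would contradict lemma \ref{formula}(c). So the restriction of $z_A$ is special in at most a fraction $(1-\delta)^k\le\alpha$ of the blocks. Lemma \ref{honest} gives $n_A\le n_*$ and
\begin{equation}\label{ends}
(1-\alpha)n_*\le J_r(A)\le(1+\alpha)n_*,\qquad \beta n_*\le J_r(B)\le(1+\alpha)\beta n_*.
\end{equation}

{\it Property (i).} The two ratios follow from \eqref{ends}. Let $\err(W)\le\kappa$ and fix $r$. We may assume $J_r(W)\le2n_*$. Lemma \ref{decode} with $W'=W$ gives $\dfc(c(W))\le\gamma^4$. By lemma \ref{discard}, all but a fraction $33k\gamma$ of the blocks have total mass at least $1-\gamma$, and hence $r$-cost at least $(1-\gamma)\beta$. So $\cost_r(c(W))\ge(1-\alpha)\beta$, and
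\[
J_r(W)\ge\frac{1-\alpha}{(1+\alpha)^2}J_r(B)\ge(1-\eps)J_r(B).
\]

{\it Property (ii).} Suppose the word is in $\mathcal L$, and follow the walk of lemma \ref{formula}(b). For a flip from $z$ to $z'$, the vectors $(1-t)c^z+tc^{z'}$, $0\le t\le1$, are exact. Use the networks of lemma \ref{honest} with $\rho=J^{(1/p-1)/2}$, retaining the units whose weights vanish at $t=0$ or $t=1$. They form a continuous curve of zero error. These curves are linked to each other, and to $A$ and $B$, by jumps that add or delete all-zero units or change $\rho$. Only the blocks containing the flipped variable use two labels, and they form at most a fraction $11k/m\le\alpha$. Hence $J_r\le(1+\alpha)^2n_*\le(1+\eps)J_r(A)$ throughout, for both values of $r$.

{\it Frugal runs.} Let $W^0=A,W^1,\dots,W^T$ be a successful frugal run. Necessarily $T\ge1$. We have
\[
\big(H(A,B)/(2\lambda)\big)^{2q}=\big(J_q(A)^{p+1}+J_q(B)^{p+1}\big)^{1/(p+1)}.
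\]
By \eqref{budget} and \eqref{ends}, for each $t$ there is therefore an $r$ with
\[
J_r(W^t)\le(1-\eps)(1+\alpha)\Gamma_rn_*\le2n_*.
\]
Lemma \ref{decode} gives $\cost_r(c(W^t))\le(1-\eps)(1+\alpha)^2\Gamma_r\le\Gamma_r-2\alpha$, as well as the deficit bound for each step. In the same way, success gives $\cost_r(c(W^T))\le1-2\alpha$ for some $r$. Also, $c(A)=(1+\gamma)c^{z_A}$. So lemma \ref{walk} applies. By lemma \ref{formula}(c), the word is in $\mathcal L$ and $(T+1)\nu\ge2^\ell$.

For theorem \ref{main}, let $\mathcal L$ be the language of all words. The numbers $\nu$ and $N$ and all input coordinates are polynomially bounded in $\ell$, and $N\ge\ell$. For a sufficiently small constant $\kappa$ and all large $\ell$, the coordinates are thus at most $N^{1/\kappa}$ in absolute value, and $T\ge2^\ell/\nu-1\ge2^{N^\kappa}$.

For theorem \ref{hard}, let $\mathcal L$ be PSPACE-complete. For rational $p$, the dataset and the two networks are computable in polynomial time. The finitely many words that are too short are first replaced by fixed long words with the same answer.
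\end{proof}

\subsection{Proof of proposition \ref{upper}}\label{propProof}

\begin{proof}
Put $b=H(A,B)/(2\lambda)$. We may assume $b>0$. Let $P_A$ be the product of the two layer norms $\sum_j\|w_j\|_p$ and $\|a\|_p$ of $A$, so that $P_A\le(\Omega(A)/(2\lambda))^2$. Write $f(A,\cdot)=P_Af(\hat A,\cdot)$, where $\hat A$ has the same size and both layer norms at most 1. Do the same for $B$.

For $0\le t\le1$, place $\hat A$ and $\hat B$ side by side. Multiply their first-layer weights by $(1-t)b$ and $tb$, and their output weights by $P_A/b$ and $P_B/b$. This is a straight segment in parameter space, and it computes $(1-t)f(A,\cdot)+tf(B,\cdot)$. Its endpoints are $f$-equivalent to $A$ and $B$, and convexity of the squared error gives the error bound. The first layer has norm at most $b$. The second has norm at most $(P_A^p+P_B^p)^{1/p}/b\le b$. Hence $\Omega\le2\lambda b=H(A,B)$.

For $\|x\|_1\le1$, the output of each unit changes at a rate of at most $b^2$, so $\lceil b^2N\rceil$ updates suffice. On our instances, \eqref{ends} gives $b^2\le(3n_*)^{1/q}\le9N^2$.
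\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of corollary \ref{objective}]
As $A$ and $B$ have zero error, their objectives equal their penalties. A network with $E\le E(B)\le\kappa$ has error at most $\kappa$, so (i) gives the bound on $\inf E$. The path is that of (ii). A run with $E\le(1-\eps)H(A,B)$ is frugal, and it is successful once $E\le(1-\eps)E(A)$. Now apply (iii).
\end{proof}

\begin{proof}[Proof of corollary \ref{modes}]
Choose a rational $\beta\in(1-\eps,1)$, and then $\eps'>0$ so small that
\[
(1+\eps')\beta\le1-\eps',\qquad(2-\eps)(1+2\eps')\le(1-\eps')(1+\beta).
\]
Use the instances of theorem \ref{hard} for $p=2$, $\beta$ and $\eps'$. They satisfy $\beta n_A\le n_B\le(1-\eps')n_A$, and we may assume $n_A\ge1/\eps'$. Pad $A$ and $B$ with all-zero units to size $n=\lfloor(1+\eps')n_A\rfloor+1\le(1+2\eps')n_A$.

If the word is in $\mathcal L$, the path constructed for (ii) fits into $n$ positions when freed positions are reused. Changes of $\rho$ can be made continuously. This gives a zero-error curve ending at a permutation of the padded $B$. A unit can be moved to an empty position without changing the function: copy its fan-in there, transfer its output weight linearly, and erase the old fan-in. Since a position is empty, such moves realize every permutation.

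If the word is not in $\mathcal L$, suppose some curve of size $\lfloor(2-\eps)n\rfloor\le(1-\eps')(n_A+n_B)$ joins the padded networks with error at most $\kappa$. Add a jump from $A$ at its start and a jump to $B$ at its end. Sampling this path gives a successful frugal run, which does not exist.
\end{proof}

\end{document}
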